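# Testing Surface Area: A Simpler Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A surface area tester makes membership queries to an unknown set $F$ in $n$ dimensions. It should accept when $\mathrm{surf}(F)\le A$, and reject when no set within distance $\epsilon$ of $F$ has surface area at most $\kappa A$. Kothari, Nayyeri, O'Donnell and Wu achieved $\kappa=\kappa_n+\eta$ with $O(\eta^{-2.5}/\epsilon)$ queries, where $1\le\kappa_n<4/\pi$. Neeman later achieved $\kappa=1+\eta$ with $O(\eta^{-3}/\epsilon)$ queries.

We give a short, self-contained proof of a theorem that contains both: $\kappa=1+\eta$ is achievable with $O(\eta^{-2}\sqrt{\log(1/\eta)}/\epsilon)$ queries in every dimension. The earlier proofs bound the gradient of a smoothed indicator function and apply the coarea formula with a specially chosen weight. We instead discard the points of $F$ that are sensitive to noise and take a neighborhood of what remains.

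The same argument gives the same bounds for Gaussian surface area.

## 1 Introduction

How large is the boundary of a set that can only be probed one point at a time? For convex bodies, polynomially many probes give a good estimate [BNN06]. For general sets no number of probes is enough, since a piece of negligible volume can carry most of the boundary. The most one can certify is that the set is *close* to one with a small boundary. Kothari, Nayyeri, O'Donnell and Wu [KNOW14] showed that this takes a number of probes independent of the dimension. This paper gives a simpler proof of their theorem.

### 1.1 Property testing

Following [KNOW14], we work in the torus $\mathbb T^n=\mathbb R^n/\mathbb Z^n$ with Lebesgue measure $\mathrm{vol}$. A *tester with approximation factor $\kappa$* is a randomized algorithm that receives $A>0$, $0<\epsilon<1/2$, and a membership oracle for $F\subseteq\mathbb T^n$. It must meet two requirements.

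- (Completeness.) Every $F$ with $\mathrm{surf}(F)\le A$ is accepted with probability at least $9/10$.
- (Soundness.) For every $F$ accepted with probability at least $1/10$, some $G$ has $\mathrm{vol}(F\triangle G)\le\epsilon$ and $\mathrm{surf}(G)\le\kappa A$.

**Gaussian surface area.** In the Gaussian version of the problem, $F\subseteq\mathbb R^n$, and volume and surface area are both weighted by the standard Gaussian density.

### 1.2 Prior and related work

For $n=1$ the problem is that of testing unions of intervals. Kearns and Ron [KR98] obtained $\kappa=1/\epsilon$ with $O(1/\epsilon)$ queries. Balcan et al. [BBBY12] obtained $\kappa=1$ with $O(1/\epsilon^4)$ queries by estimating *noise sensitivity*, the probability that a small random displacement changes membership in $F$. The main theorem of [KNOW14] treats all dimensions.

**Theorem 1.1** ([KNOW14, Theorem 1.4]). *For $0<\eta<1/2$, subsets of $\mathbb T^n$ with piecewise-$\mathcal C^1$ boundary have a tester with approximation factor $\kappa_n+\eta$ that makes $O(\eta^{-2.5}/\epsilon)$ queries. Here*
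$$\kappa_n=\frac4\pi\cdot\frac n{n+1}\cdot\frac{\Gamma(n/2+1)\,\Gamma(n/2)}{\Gamma(n/2+1/2)^2},$$
*which increases from $\kappa_1=1$ to $4/\pi$.*

Its soundness proof smooths the indicator of $F$ and bounds the Lipschitz constant of the result. The set $G$ is a superlevel set at a threshold drawn from a truncated triangular law, and is analyzed with the coarea formula.

Neeman [Nee14] kept this construction, but used the gradient estimate of Bakry and Ledoux [BL96] and a threshold law built from the Gaussian isoperimetric function. He obtained factor $1+\eta$ with $O(\eta^{-3}/\epsilon)$ queries. This implies Theorem 1.1 for $n\ge2$, though not its query bound for $n=1$. His argument extends to weighted manifolds, which we do not treat, and his theorem has recently been applied to testing halfspaces [CDH+26]. These two proofs are the simplest earlier ones we know.

### 1.3 Our results

**Theorem 1.2.** *For $0<\eta<1/2$, measurable subsets of $\mathbb T^n$ have a nonadaptive tester with approximation factor $1+\eta$ that makes*
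$$O\left(\frac{\sqrt{\log(1/\eta)}}{\eta^2\,\epsilon}\right)$$
*queries. The implied constant is universal.*

Since $\kappa_n\ge1$ and $\sqrt{\log(1/\eta)}\le\eta^{-1/2}$, this implies Theorem 1.1 for every $n$.

A remark in [KNOW14] adds that $G$ can be a finite union of polytopes lying within distance $O(\sqrt{n\eta}\,\epsilon/A)$ of $F$. Remarks 4.5 and 4.6 recover this too, within the query bound of Theorem 1.1.

**Theorem 1.3.** *Theorem 1.2 also holds for Gaussian volume and surface area in $\mathbb R^n$.*

This implies [KNOW14, Theorem 1.5], which has factor $4/\pi+\eta$ and $O(\eta^{-2.5}/\epsilon)$ queries.

### 1.4 Our methods

The algorithm is the noise sensitivity test of [BBBY12, KNOW14], with Gaussian noise as in [Nee14]. Only the noise scale and the soundness proof are new.

Let $\boldsymbol z$ be the noise, let $Q(s)=\Pr[\boldsymbol z_1>s]$, and let $h(x)$ be the probability that adding $\boldsymbol z$ to $x$ changes membership in $F$. Consider the set of sensitive points
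$$W_s=\{x:h(x)\ge Q(s)\}.$$
If $F$ were a halfspace, $W_s$ would be the slab of width $2s$ around its boundary. For general $F$ we make three observations.

1. Outside $W_s$, points of $F$ are at distance at least $2s$ from points of its complement. The reason is that the noise distributions around two closer points overlap too much.
2. Consequently every neighborhood of $F\setminus W_s$ of radius less than $2s$ agrees with $F$ outside $W_s$. One of these neighborhoods has surface area at most $\mathrm{vol}(W_s)/2s$.
3. The noise sensitivity of $F$ is the average of $\mathrm{vol}(W_s)$ when $s$ is distributed as $\boldsymbol z_1$.

So if $F$ is $\epsilon$-far from having surface area at most $B$, then $\mathrm{vol}(W_s)\ge\min(\epsilon,2Bs)$ for all $s>0$. Its noise sensitivity is then at least $\mathbf E\min(\epsilon/2,B|\boldsymbol z_1|)$. A set of surface area $A$ has noise sensitivity at most $A\,\mathbf E|\boldsymbol z_1|$, and for small noise the two bounds are in ratio nearly $B/A$. No gradient estimate for a smoothed indicator is needed, no threshold law has to be designed, and no constant depends on the dimension.

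Each ingredient has a history. Classifying points by local sensitivity comes from [BBBY12]. Step 1 is Le Cam's two-point bound [LeC73]; the same total variation distance is computed, and then linearized, in [KNOW14, Propositions 4.1 and 5.8]. Deleting points to create a margin between two classes is familiar from metric classification [GKK14]. Step 2 is a region-growing argument in the spirit of [LR99]. It is the elementary case of the coarea inequality for a distance function (compare [BH97]), and we prove it directly. It also solves the gap-filling problem that [KNOW14, Section 1.4] identifies as the obstacle to extending [BBBY12] beyond one dimension.

### 1.5 Organization of the remainder of the paper

Section 2 fixes definitions. Sections 3 and 4 prove Theorem 1.2, using nothing beyond basic real analysis and probability. Section 5 proves Theorem 1.3, and Section 6 lists open questions.

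## 2 Technical preliminaries

All sets are measurable, $f$ is the $0/1$ indicator of $F$, and $|\cdot|$ is the Euclidean norm. As in [KNOW14], surface area means perimeter in the sense of [AFP00, Section 3.3]. For piecewise-$\mathcal C^1$ boundaries this is the usual area.

**Definition 2.1.** $\mathrm{surf}(F)=\sup_V\int_F\operatorname{div}V$, where $V$ ranges over smooth vector fields on $\mathbb T^n$ with $|V|\le1$.

We use the definition only through the following standard fact.

**Fact 2.2.**

(a) *If Lipschitz functions $u_k$ converge to $f$ in $L^1$, then $\mathrm{surf}(F)\le\liminf\int|\nabla u_k|$.*

(b) *There are smooth functions $u_k$ converging to $f$ in $L^1$ with $\limsup\int|\nabla u_k|\le\mathrm{surf}(F)$.*

*Proof.* For (a), integrate by parts:
$$\int_F\operatorname{div}V=\lim\int u_k\operatorname{div}V=-\lim\int\langle\nabla u_k,V\rangle\le\liminf\int|\nabla u_k|.$$
For (b), let $u_k=f*\omega_k$, where the $\omega_k$ are even, nonnegative mollifiers. Since $|V*\omega_k|\le1$,
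$$\int|\nabla u_k|=\sup_V\int u_k\operatorname{div}V=\sup_V\int_F\operatorname{div}(V*\omega_k)\le\mathrm{surf}(F).\qquad\square$$

**Definition 2.3.** A *radial noise* is an integrable random vector $\boldsymbol z\in\mathbb R^n$ whose density $p(w)$ is a nonincreasing function of $|w|$. The *local sensitivity* and the *noise sensitivity* of $F$ are
$$h(x)=\Pr[f(x+\boldsymbol z)\ne f(x)],\qquad \mathbf{NS}(F)=\int_{\mathbb T^n}h(x)\,dx.$$

By rotational symmetry, $\langle\boldsymbol z,w\rangle$ has the law of $|w|\,\boldsymbol z_1$ for each fixed $w$. Theorem 1.2 needs only Gaussian noise, but the proofs are the same for any radial noise.

## 3 The algorithm and its completeness

Given an oracle for $F$ and parameters $A,\epsilon,\eta$:

1. Set $B=(1+\eta)A$, $\;L=\sqrt{2\ln(4/\eta)}$, and $\delta=\epsilon/(2BL)$. Use the noise $\boldsymbol z\sim N(0,\delta^2I_n)$, and put $\mu=A\,\mathbf E|\boldsymbol z_1|$.
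2. Draw $m=\lceil400/(\eta^2\mu)\rceil$ independent pairs $(\boldsymbol x,\boldsymbol z)$, with $\boldsymbol x$ uniform in $\mathbb T^n$ and independent of $\boldsymbol z$.
3. Accept exactly when the fraction of pairs with $f(\boldsymbol x)\ne f(\boldsymbol x+\boldsymbol z)$ is at most $(1+\eta/4)\mu$.

Since $\mu=\sqrt{2/\pi}\,A\delta=\Theta(\epsilon/L)$, the number of queries is $2m=O(L/(\eta^2\epsilon))$, as Theorem 1.2 requires.

**Fact 3.1.** *The acceptance probability is greater than $9/10$ if $\mathbf{NS}(F)\le\mu$, and less than $1/10$ if $\mathbf{NS}(F)\ge(1+\eta/2)\mu$.*

*Proof.* The number of disagreeing pairs is binomial with parameters $m$ and $\mathbf{NS}(F)$. By monotonicity it suffices to treat the two cases of equality. In both, the observed fraction has variance at most $2\mu/m$, and a wrong answer requires a deviation of at least $\eta\mu/4$ from its mean. By Chebyshev's inequality this has probability at most $32/(m\eta^2\mu)<1/10$. $\square$

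Completeness follows from the classical Buffon's needle inequality, whose proof we include.

**Theorem 3.2** (Completeness). *Every radial noise satisfies $\mathbf{NS}(F)\le\mathbf E|\boldsymbol z_1|\cdot\mathrm{surf}(F)$. In particular, a set with $\mathrm{surf}(F)\le A$ is accepted with probability at least $9/10$.*

*Proof.* For each $t$, the point $\boldsymbol x+t\boldsymbol z$ is uniform and independent of $\boldsymbol z$. Hence, for smooth $u$,
$$\mathbf E|u(\boldsymbol x+\boldsymbol z)-u(\boldsymbol x)|\le\int_0^1\mathbf E\big|\langle\nabla u(\boldsymbol x+t\boldsymbol z),\boldsymbol z\rangle\big|\,dt=\mathbf E|\boldsymbol z_1|\int|\nabla u|.$$
Apply this to the functions $u_k$ of Fact 2.2(b). The left side tends to $\mathbf{NS}(F)$, which proves the inequality. The second claim follows from Fact 3.1. $\square$

## 4 Soundness

Call $W$ an *$r$-cover* for $F$ if it contains at least one point of every pair $x\in F$, $y\notin F$ with $\mathrm{dist}(x,y)<r$. Fix a radial noise, and for real $s$ put
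$$Q(s)=\Pr[\boldsymbol z_1>s],\qquad W_s=\{x:h(x)\ge Q(s)\}.$$

**Lemma 4.1.** *For every $s>0$, the set $W_s$ is a $2s$-cover for $F$.*

*Proof.* Let $x\in F$ and $y\notin F$ be at distance less than $2s$, and represent them by points of $\mathbb R^n$ with $|x-y|<2s$. Let $\widetilde F\subseteq\mathbb R^n$ be the periodic lift of $F$. Then
$$h(x)+h(y)=\int_{\mathbb R^n\setminus\widetilde F}p(w-x)\,dw+\int_{\widetilde F}p(w-y)\,dw\ \ge\int_{\mathbb R^n}\min\{p(w-x),p(w-y)\}\,dw.$$
On the halfspace of points nearer to $y$, the minimum is $p(w-x)$, and its integral there is $Q(|x-y|/2)$. The other halfspace contributes the same amount. Thus $h(x)+h(y)\ge2Q(s)$, so $x$ or $y$ lies in $W_s$. $\square$

**Lemma 4.2.** *If $W$ is an $r$-cover for $F$, where $r>0$, then some $G$ has $F\triangle G\subseteq W$ and $\mathrm{surf}(G)\le\mathrm{vol}(W)/r$.*

*Proof.* Let $S=F\setminus W$. If $S$ is empty, take $G=\emptyset$. Otherwise let $d(x)=\mathrm{dist}(x,S)$ and $G_t=\{d\le t\}$. Because $W$ is an $r$-cover,
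$$F\setminus W\subseteq G_t\subseteq F\cup W\qquad\text{for }0<t<r.$$
So $F\triangle G_t\subseteq W$, and the nondecreasing function $v(t)=\mathrm{vol}(G_t)$ grows by at most $\mathrm{vol}(W)$ on $(0,r)$. By Lebesgue's theorem on monotone functions, $v'$ exists almost everywhere and $\int_0^r v'\le\mathrm{vol}(W)$. Fix $t\in(0,r)$ with $v'(t)\le\mathrm{vol}(W)/r$.

It remains to check that $\mathrm{surf}(G_t)\le v'(t)$. For $a>0$, let $u_a$ be the function $(t+a-d)/a$ clipped to $[0,1]$. It tends to the indicator of $G_t$ in $L^1$ as $a\to0$. It is $(1/a)$-Lipschitz, and it is locally constant off the shell $\{t\le d\le t+a\}$. Since $v$ is continuous at $t$, this shell has volume $v(t+a)-v(t)$. Fact 2.2(a) now gives
$$\mathrm{surf}(G_t)\le\lim_{a\to0}\frac{v(t+a)-v(t)}a=v'(t).\qquad\square$$

Averaging over $s$ gives a converse to Theorem 3.2.

**Lemma 4.3.** *If $\mathbf{NS}(F)<\mathbf E\min(\epsilon/2,B|\boldsymbol z_1|)$, then some $G$ has $\mathrm{vol}(F\triangle G)<\epsilon$ and $\mathrm{surf}(G)<B$.*

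*Proof.* Let $\boldsymbol s$ have the law of $\boldsymbol z_1$. This law is continuous, so $Q(\boldsymbol s)$ is uniform on $[0,1]$, and therefore $\Pr[x\in W_{\boldsymbol s}]=h(x)$ for every $x$. Integrating over $x$, and then using the hypothesis and the symmetry of $\boldsymbol s$, we get
$$\mathbf E\,\mathrm{vol}(W_{\boldsymbol s})=\mathbf{NS}(F)<\mathbf E\big[\mathbf 1_{\boldsymbol s>0}\cdot\min(\epsilon,2B\boldsymbol s)\big].$$
Hence some $s>0$ has $\mathrm{vol}(W_s)<\min(\epsilon,2Bs)$. By Lemma 4.1 we may apply Lemma 4.2 with $W=W_s$ and $r=2s$. $\square$

**Theorem 4.4** (Soundness). *If $F$ is accepted with probability at least $1/10$, then some $G$ has $\mathrm{vol}(F\triangle G)<\epsilon$ and $\mathrm{surf}(G)<(1+\eta)A$.*

*Proof.* For the algorithm's Gaussian noise,
$$\mathbf E\big[|\boldsymbol z_1|\,\mathbf 1_{|\boldsymbol z_1|\le L\delta}\big]=\sqrt{\tfrac2\pi}\,\delta\int_0^L te^{-t^2/2}\,dt=(1-\eta/4)\,\mathbf E|\boldsymbol z_1|.$$
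When $|\boldsymbol z_1|\le L\delta$ we have $B|\boldsymbol z_1|\le\epsilon/2$. Since $(1+\eta)(1-\eta/4)\ge1+\eta/2$, it follows that
$$\mathbf E\min(\epsilon/2,B|\boldsymbol z_1|)\ge(1+\eta/2)\mu.\tag{1}$$
Fact 3.1 gives $\mathbf{NS}(F)<(1+\eta/2)\mu$, so Lemma 4.3 applies. $\square$

This completes the proof of Theorem 1.2, and hence of Theorem 1.1. The next two remarks supply the extra properties of $G$ mentioned in Section 1.3.

**Remark 4.5** (Polytopes). In the proof of Lemma 4.2, fix $0<\alpha<r$. Choose a norm whose unit ball is a polytope and which satisfies $|w|\le\|w\|\le(1+\alpha)|w|$. Measuring distances in this norm, choose a finite $\alpha$-net $S'\subseteq S$ of $S$, and redefine $d$ as the distance to $S'$.

For $\alpha<t<r$, the set $G_t$ is then a finite union of polytopes. It contains $S$ and lies within Euclidean distance $t$ of $S$. Since $d$ is $(1+\alpha)$-Lipschitz, the same proof finds such a $t$ with
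$$\mathrm{surf}(G_t)\le\frac{(1+\alpha)\,\mathrm{vol}(W)}{r-\alpha}.$$
In Lemma 4.3 we have $\mathrm{vol}(W)/r<B$, so this bound is still below $B$ for small $\alpha$.

**Remark 4.6** (Distance from $F$). The tester is correct for any radial noise satisfying (1), where $\mu=A\,\mathbf E|\boldsymbol z_1|$. The proof of (1) works for Gaussian noise of any scale $\delta\le\epsilon/(2BL)$. Take
$$\delta=\min\{\epsilon/(2BL),\ \sqrt\eta\,\epsilon/A\}=\Theta(\sqrt\eta\,\epsilon/A),$$
so that the tester makes $O(\eta^{-2.5}/\epsilon)$ queries.

Slicing the Gaussian density horizontally writes $\boldsymbol z=\boldsymbol R\boldsymbol b$, where $\boldsymbol b$ is uniform in the unit ball and $\boldsymbol R>0$ is independent of it. Let $\rho=\mathbf E\boldsymbol R=\mathbf E|\boldsymbol z|/\mathbf E|\boldsymbol b|\le2\delta\sqrt n$, and replace the noise by $\rho\boldsymbol b$. This leaves $\mu$ unchanged, and by Jensen's inequality it does not decrease the left side of (1). Up to constants, the result is the original tester of [KNOW14].

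Now $\boldsymbol s\le\rho$ always, so the value $s$ in Lemma 4.3 can be taken at most $\rho$. Every point of $G$, in either construction, is then within distance $2\rho=O(\sqrt{n\eta}\,\epsilon/A)$ of $F$.

## 5 Testing Gaussian surface area

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$. The Gaussian surface area of $F$ is
$$\mathrm{surf}_\gamma(F)=\sup_V\int_F\big(\operatorname{div}V-\langle x,V\rangle\big)\,d\gamma,$$
where $V$ ranges over smooth, compactly supported fields with $|V|\le1$. Both parts of Fact 2.2 hold for $\mathrm{surf}_\gamma$ when integrals and $L^1$ are taken with respect to $\gamma$. This is the standard equivalence between definitions of Gaussian perimeter [AMMP10].

The algorithm is that of Section 3 with two changes. We draw $\boldsymbol x\sim\gamma$, and the second query point is $c(\boldsymbol x+\boldsymbol z)$, where $c=(1+\delta^2)^{-1/2}$. Accordingly, we now write
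$$h(x)=\Pr[f(c(x+\boldsymbol z))\ne f(x)],\qquad\mathbf{NS}(F)=\int h\,d\gamma.$$

*Proof of Theorem 1.3.* The query count and Fact 3.1 are unchanged.

Completeness rests on an inequality of Ledoux [Led94], which we derive by the rotation argument in [Pis86]. Let $\boldsymbol g=\boldsymbol z/\delta$, $\;\theta=\arctan\delta$, and $\boldsymbol x_t=\boldsymbol x\cos t+\boldsymbol g\sin t$. The two query points are $\boldsymbol x_0$ and $\boldsymbol x_\theta$. For each $t$, the point $\boldsymbol x_t$ and its velocity $\dot{\boldsymbol x}_t$ are independent standard Gaussians. So, for smooth $u$,
$$\mathbf E|u(\boldsymbol x_\theta)-u(\boldsymbol x_0)|\le\int_0^\theta\mathbf E\big|\langle\nabla u(\boldsymbol x_t),\dot{\boldsymbol x}_t\rangle\big|\,dt=\theta\sqrt{\tfrac2\pi}\int|\nabla u|\,d\gamma.$$
Since $\theta\le\delta$, Fact 2.2(b) gives $\mathbf{NS}(F)\le\mathbf E|\boldsymbol z_1|\cdot\mathrm{surf}_\gamma(F)$. Completeness follows from Fact 3.1.

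For soundness, the proof of Lemma 4.1 applies with $\widetilde F=\{w:cw\in F\}$. The proofs of Lemma 4.2, Lemma 4.3 and Theorem 4.4 use only that volume is a probability measure for which Fact 2.2(a) holds. They therefore apply with $\gamma$ and $\mathrm{surf}_\gamma$ in place of $\mathrm{vol}$ and $\mathrm{surf}$. $\square$

## 6 Conclusion

The soundness of the noise sensitivity test follows from one overlap estimate and one region-growing step. Two quantitative questions remain.

The factor $\sqrt{\log(1/\eta)}$ comes only from the Gaussian tail. For $n=1$, uniform noise on $[-\epsilon/(2B),\epsilon/(2B)]$ satisfies (1) with $\mu=\Theta(\epsilon)$, so $O(\eta^{-2}/\epsilon)$ queries suffice. Does this bound hold in all dimensions with a universal constant? And can a different tester, perhaps an adaptive one, beat the quadratic dependence on $1/\eta$?
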